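# Sampling and approximate counting for the hardcore model in bounded-treewidth graphs: the optimal base under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a rational $\lambda>0$ and let $c(\lambda)=2/(1+(1+\lambda)^{-1/2})$. We give randomized algorithms that, from an $n$-vertex graph and a tree decomposition of width $t$, sample from the hardcore model and approximate its partition function with error $\varepsilon$ in time $c(\lambda)^{t+o(t)}(n/\varepsilon)^{O(1)}$. The degree is unrestricted. For uniformly random independent sets the base is $4-2\sqrt2<1.172$, whereas exact counting requires base $2$ under the Strong Exponential Time Hypothesis (SETH). Assuming randomized SETH, we also prove that the base $c(\lambda)$ is optimal for every such $\lambda$, even for path decompositions. The algorithm is a dynamic program that stores a small random sample of each table. The lower bound stores a truth assignment in a separator by means of an error-correcting code.

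## 1 Introduction

The *hardcore model* on a graph $G$ gives each independent set $I$ probability $\lambda^{|I|}/Z(G)$. Here $\lambda>0$ is a fixed parameter and $Z(G)$ is the *partition function*. Two basic problems are to draw a sample from this distribution and to estimate $Z(G)$. When $\lambda=1$, they ask for a uniformly random independent set and for the number of independent sets. Both are hard in general graphs [23]. Given a tree decomposition of width $t$, dynamic programming solves both exactly in time $2^tn^{O(1)}$.

### 1.1 Our contribution

Eppstein and Frishberg [13] proved that the hardcore Glauber dynamics mixes in time $n^{O(t)}$ on graphs of treewidth $t$, for every fixed $\lambda$ and with no degree bound. They offered this sampler as a simpler alternative to exact counting, and asked whether their methods could remove $t$ from the exponent of $n$. We address the algorithmic question behind theirs: how fast can any sampler be on these graphs, and can it be faster than exact counting?

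There is reason to expect that it cannot. Under SETH, the base $2$ is optimal for finding a maximum independent set [21], and therefore for computing $Z(G)$ exactly (Appendix B.3). Moreover, the usual hardness proofs for approximate counting reduce from optimization.

We show that sampling and approximate counting nevertheless admit a smaller base at every fixed $\lambda$, and we determine the best base under randomized SETH. To our knowledge, no base below $2$ was previously known for $\lambda=1$. Our algorithm is not a Markov chain, and we do not prove a new mixing bound.

### 1.2 Main results

Throughout, $\lambda>0$ is a fixed rational number, $0<\varepsilon<1$, and $t\ge2$. Put

$$\kappa=\frac1{\sqrt{1+\lambda}},\qquad c=c(\lambda)=\frac{2}{1+\kappa}.$$

The function $c$ increases from $1$ to $2$. For example, $c(1)=4-2\sqrt2$, $c(3)=4/3$ and $c(8)=3/2$.

**Theorem 1.** *Given an $n$-vertex graph $G$ and a tree decomposition of width $t$, a randomized algorithm can perform each of the following tasks in time $c(\lambda)^t\,2^{O(\sqrt t\log t)}(n/\varepsilon)^{O(1)}$:*

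1. *output $\hat Z$ such that $|\hat Z-Z(G)|\le\varepsilon Z(G)$ with probability at least $3/4$;*
2. *output an independent set whose law is within total variation distance $\varepsilon$ of the hardcore distribution.*

**Theorem 2.** *Assume randomized SETH, and fix $1<c'<c(\lambda)$ and $0<\gamma<1$. No randomized algorithm, given an $n$-vertex graph $G$ and a path decomposition of width $t$, can perform either of the following tasks in time $(c')^tn^{O(1)}$:*

1. *approximate $Z(G)$ within a factor of $2^{n^{1-\gamma}}$ with probability at least $3/4$;*
2. *sample within total variation distance $1/2$ of the hardcore distribution.*

The algorithm also applies to arbitrary graphs, and to the partial colorings studied in [13].

**Corollary 3.** *The independent sets of any $n$-vertex graph can be counted within relative error $\varepsilon$ in randomized time $O(2^{0.186n})\,\varepsilon^{-O(1)}$.*

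**Corollary 4.** *For fixed $q$, given a tree decomposition of width $t$, partial $q$-colorings can be approximately counted and almost uniformly sampled in randomized time $(4-2\sqrt2)^{qt+o(t)}(n/\varepsilon)^{O(1)}$.*

For $q\le18$, the base in Corollary 4 is smaller than the base $q+1$ of the usual dynamic program. We do not claim that either corollary is optimal.

### 1.3 The framework: dynamic programming with sampled tables

We decide whether a vertex is occupied only when it leaves the current bag. A *state* is the set of bag vertices that have no occupied neighbor so far. Adding one vertex to a state multiplies the total weight of its completions by a factor between $1$ and $1+\lambda$, whatever the degree of that vertex. Nearby states can therefore stand in for one another at a bounded cost in variance.

We partition the states at random into about $c^t$ classes, so that two states at Hamming distance $d$ share a class with probability at most $\kappa^d$. We keep one reweighted state from each class. This suffices for path decompositions.

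In a tree decomposition we must also combine two sampled tables, which would take time $c^{2t}$ if done pair by pair. We instead follow a random branching process with about $c^j$ nodes at depth $j$, and keep tables of size about $c^{t-j}$ at each of those nodes.

For the lower bound, we show that $b$ vertices of a separator can reliably carry about $b\log_2c$ bits from one side of the separator to the other.

### 1.4 Dynamic programming and prior work on the hardcore model

Chen [8] sharpened the mixing bound of [13]. Dyer, Greenhill, and Müller [12] and Marin [22] bounded the mixing time in terms of other width parameters. No analysis of the Glauber dynamics can match Theorem 1. On $K_{t,t}$, which has treewidth $t$, the empty set is a bottleneck that forces mixing time $\Omega((1+\lambda)^t)$, while $c(\lambda)<\sqrt{1+\lambda}$.

Lokshtanov, Marx, and Saurabh [21] initiated the study of optimal bases for treewidth under SETH. Optimal bases are now known for many exact counting problems; see, for example, [14]. From [21] we take the layout of our reduction, in which variables are grouped and the clauses are checked repeatedly. Koutis, Włodarczyk, and Zehavi [20] went below the SETH base for minimum dominating set by allowing a constant approximation factor.

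Keeping one representative per class is the stratified sampling of P. C. Chen [7]. Our random partition is a locality-sensitive hash [18], assembled from short blocks as in [2]. Charikar and Siminelakis [6] used such hashes for importance sampling. Our branching process is a sparsified form of the zeta transform used for fast set convolutions [3], and it resembles the Chosen Path method of Christiani and Pagh [9]. We prove every property of these constructions that we use.

### 1.5 Paper organization

Section 2 contains definitions and the exact dynamic program. Section 3 treats path decompositions and isolates three conditions that suffice for the counting algorithm. Section 4 verifies the conditions for tree decompositions. Section 5 proves Theorem 2. Appendix A discusses the method and open questions. Appendix B treats bit complexity, sampling, exact counting, and the corollaries.

## 2 Preliminaries

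### 2.1 Notation and tables

We write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods, $\triangle$ for symmetric difference, and $[\mathcal P]$ for the indicator of a statement $\mathcal P$. The symbol $\Gamma$ denotes a factor $2^{O(\sqrt t\log t)}$, which may change between occurrences. In Sections 3 and 4 we count arithmetic operations.

A *table* on a set $X$ is a function $T:2^X\to\mathbb R_{\ge0}$, stored as a list of its $|T|$ nonzero entries. The table $\delta_U$ has value $1$ at $U$ and $0$ elsewhere. For a function $B$ on $2^X$, put $\langle T,B\rangle=\sum_UT(U)B(U)$. The *meet* of two tables on $X$ is

$$(T\wedge Q)(W)=\sum_{U\cap V=W}T(U)Q(V).$$

In particular, $T\wedge\delta_X=T$.

### 2.2 Treewidth and the exact recurrences

A *tree decomposition* of $G$ is a tree whose nodes carry vertex sets, called *bags*. Each edge of $G$ lies in a bag, and the bags containing any one vertex form a nonempty subtree. The *width* is the largest bag size minus one. In a *path decomposition* the tree is a path. Input decompositions are assumed to have polynomial size.

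In polynomial time, and without increasing the width, a decomposition can be made *nice* [11]. It is then rooted, has $O(tn)$ nodes, and has empty root and leaf bags. Each internal node *introduces* one vertex, *forgets* one vertex, or *joins* two children whose bags equal its own. A path decomposition needs no join nodes.

Let $X_x$ be the bag at node $x$, and let $F_x$ be the set of vertices forgotten at or below $x$. Define

$$T_x(U)=\sum_{\substack{I\subseteq F_x\text{ independent}\\ X_x\setminus N(I)=U}}\lambda^{|I|}.$$

All neighbors of $F_x$ lie in $F_x\cup X_x$. This gives the following recurrences, with maps extended linearly.

- At a leaf, the table is $\delta_\emptyset$.
- Introducing $v$ maps $\delta_U$ to $\delta_{U\cup\{v\}}$.
- Forgetting $v$ maps $\delta_U$ to $\delta_{U\setminus\{v\}}+\lambda[v\in U]\,\delta_{U\setminus N[v]}$.
- At a join node, the table is the meet of the children's tables.

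The table at the root is $Z(G)\,\delta_\emptyset$.

### 2.3 The Strong Exponential Time Hypothesis

*Randomized SETH* (cf. [17]) states that for every $\sigma<1$ there is a $q$ such that no bounded-error randomized algorithm decides $q$-SAT on $n_0$ variables in time $O(2^{\sigma n_0})$.

## 3 Bounded pathwidth

We first give the algorithm for decompositions without join nodes. Its ingredients are reused in Section 4.

### 3.1 Smooth functions and estimates

**Definition 5.** A function $B:2^X\to\mathbb R_{\ge0}$ is *smooth* if $B(U)\le B(U\cup\{v\})\le\kappa^{-2}B(U)$ for all $U\subseteq X$ and $v\in X$. A random table $R$ is a *$\beta$-estimate* of $T$ if $\mathbb ER=T$ and

$$\mathbb E\langle R,B\rangle^2\le\beta\langle T,B\rangle^2\quad\text{for every smooth }B.$$

Nonnegative combinations of smooth functions are smooth. For smooth $B$ and all $U,U'\subseteq X$,

$$\kappa^{2|U\setminus U'|}B(U)\le B(U\cap U')\le B(U').\tag{1}$$

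**Lemma 6.** *Let $R$ be a $\beta$-estimate of $T$.*

1. *The average of $L$ independent copies of $R$ is a $(1+\beta/L)$-estimate of $T$.*
2. *If $R'$ is, conditionally on $R$, a $\beta'$-estimate of $R$, then $R'$ is a $\beta\beta'$-estimate of $T$.*
3. *If $\Phi$ is an introduce or forget map, then $\Phi R$ is a $\beta$-estimate of $\Phi T$.*
4. *If $R'$ is a $\beta'$-estimate of $Q$ and is independent of $R$, then $R\wedge R'$ is a $\beta\beta'$-estimate of $T\wedge Q$.*

*Proof.* In every case the mean is correct by linearity. Claim 1 holds because averaging divides the variance by $L$. Claim 2 follows by conditioning.

For claim 3, write $\langle\Phi R,B\rangle=\langle R,B'\rangle$. It suffices to show that $B'$ is smooth whenever $B$ is. For an introduce map, $B'(U)=B(U\cup\{v\})$, which is smooth. For a forget map,

$$B'(U)=B(U\setminus\{v\})+\lambda[v\in U]\,B(U\setminus N[v]).$$

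Each summand satisfies the required inequalities in every coordinate other than $v$. If $v\notin U$, then $B'(U)=B(U)$ and $B'(U\cup\{v\})=B(U)+\lambda B(U\setminus N(v))$. The last expression lies between $B(U)$ and $(1+\lambda)B(U)\le\kappa^{-2}B(U)$.

For claim 4, the function $U\mapsto\sum_VR'(V)B(U\cap V)$ is smooth for each value of $R'$. Conditioning on $R'$, and then arguing in the same way with the roles exchanged, gives

$$\mathbb E\langle R\wedge R',B\rangle^2\le\beta\,\mathbb E\langle T\wedge R',B\rangle^2\le\beta\beta'\langle T\wedge Q,B\rangle^2.\qquad\square$$

### 3.2 Partitioning the states into classes

**Lemma 7.** *Let $|Y|\le t+1$. There is a random function $h$ on $2^Y$, taking at most $c^{|Y|}\Gamma$ values, such that*

$$\Pr[h(U)=h(U')]\le\kappa^{|U\triangle U'|}\quad\text{for all }U,U'\subseteq Y.$$

*Drawing $h$, and evaluating it at one set, each take $\Gamma$ operations.*

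*Proof.* We first construct such a function on $\mathbb F_2^b$, with at most $2(b+1)^4c^b$ values, in time $2^{O(b)}$.

Since $\kappa<1$, there is $p\in(0,1/2)$ with $2p(1-p)=\kappa/(1+\kappa)$. Let $\nu$ be the product Bernoulli$(p)$ measure on $\mathbb F_2^b$. For $x,x'$ at Hamming distance $d$, a coordinatewise calculation gives

$$\sum_z\nu(z+x)\nu(z+x')=\frac{\kappa^d}{(1+\kappa)^b}.$$

One of the $b+1$ Hamming spheres about the origin, say $\mathcal S$, has measure at least $1/(b+1)$. The measure $\nu$ is constant on $\mathcal S$, so $[z\in\mathcal S]\le(b+1)|\mathcal S|\,\nu(z)$. Hence

$$|(\mathcal S+x)\cap(\mathcal S+x')|\le\frac{(b+1)^2|\mathcal S|^2\,\kappa^d}{(1+\kappa)^b}.\tag{2}$$

We find a sphere satisfying (2) for all $x,x'$ by exhaustive search.

Next, cover $\mathbb F_2^b$ greedily by translates of $\mathcal S$. By averaging, each step covers at least a fraction $|\mathcal S|/2^b$ of the remaining points. So at most $\lceil b2^b/|\mathcal S|\rceil\le(b+1)2^b/|\mathcal S|$ translates are used.

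Draw $z\in\mathbb F_2^b$ uniformly, and let $i(x)$ be the first translate containing $x+z$. By (2) and a union bound over the translates,

$$\Pr[i(x)=i(x')]\le K\kappa^d,\qquad K=\frac{(b+1)^3|\mathcal S|}{(1+\kappa)^b}.$$

Taking $x=x'$ shows that $K\ge1$. Give each $x$ an independent uniform label $j(x)\in\{1,\dots,\lceil K\rceil\}$, and set $h(x)=(i(x),j(x))$. Distinct points now collide with probability at most $\kappa^d$, and the bound is trivial for $d=0$. The number of values is at most

$$\frac{(b+1)2^b}{|\mathcal S|}\cdot2K=2(b+1)^4c^b.$$

For general $Y$, split $Y$ into $O(\sqrt t)$ blocks of size $O(\sqrt t)$ and concatenate independent functions for the blocks. The collision probabilities multiply, as do the bounds on the numbers of values. For $Y=\emptyset$, use a constant function. $\square$

### 3.3 Thinning a table

**Definition 8.** Let $T$ be a table on $X$, let $Y\subseteq X$, and put $\varphi(U)=\kappa^{-|U\cap Y|}$. The random table $\mathrm{Thin}(T,Y)$ is obtained as follows.

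1. Draw $h$ from Lemma 7, and divide the support of $T$ into classes by the value of $h(U\cap Y)$.
2. For each class $\mathcal C$, compute $m_{\mathcal C}=\sum_{U\in\mathcal C}T(U)\varphi(U)$.
3. Independently in each class, choose one $U$ with probability $T(U)\varphi(U)/m_{\mathcal C}$. Give it weight $m_{\mathcal C}/\varphi(U)$, and discard the other members.

The result has at most $c^{|Y|}\Gamma$ entries and takes $(|T|+1)\Gamma$ operations to compute.

**Lemma 9.** *The table $R=\mathrm{Thin}(T,Y)$ satisfies $\mathbb ER=T$ and*

$$\mathbb E[R(U)R(U')]\le T(U)T(U')\qquad(U\ne U'),\tag{3}$$

$$\mathbb E[R(U)^2]\le T(U)\sum_{U'}T(U')\,\kappa^{2|(U\setminus U')\cap Y|}.\tag{4}$$

*In particular, $\mathrm{Thin}(T,X)$ is a $2$-estimate of $T$.*

*Proof.* Condition on $h$. The mean of $R(U)$ is $T(U)$. Entries in different classes are independent, and two distinct entries in one class have product zero. This proves (3).

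For $U\in\mathcal C$, the conditional second moment of $R(U)$ is $T(U)m_{\mathcal C}/\varphi(U)$. By Lemma 7, its average over $h$ is at most

$$T(U)\sum_{U'}T(U')\,\kappa^{|(U\triangle U')\cap Y|+|U\cap Y|-|U'\cap Y|}.$$

The exponent equals $2|(U\setminus U')\cap Y|$, which proves (4).

Now let $Y=X$ and let $B$ be smooth. By (3), the off-diagonal terms of $\mathbb E\langle R,B\rangle^2$ sum to at most $\langle T,B\rangle^2$. By (4) and (1), so do the diagonal terms. $\square$

### 3.4 Framework conditions

Consider a randomized routine that receives tables $T,Q$ on a bag $X$ of size $s\le t+1$ and returns a table $R$. We ask for three conditions.

1. $R$ is a $\beta$-estimate of $T\wedge Q$, where $\beta=(t+3)^3$.
2. $\mathbb E|R|\le c^s\Gamma$.
3. The expected number of operations is at most $(|T|+|Q|+c^s)\Gamma$.

**Lemma 10.** *Given such a routine, task 1 of Theorem 1 takes $c^t\Gamma\,(n/\varepsilon)^{O(1)}$ operations. For a path decomposition, the routine is needed only for $Q=\delta_X$.*

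*Proof.* Let the nice decomposition have $M$ nodes, and set $L=\lceil16M\beta/\varepsilon^2\rceil$. We compute tables from the leaves upward, using fresh randomness at every node.

- At a leaf or an introduce node, apply the exact recurrence.
- At a forget node, apply the exact recurrence to obtain a table $T$. Store the average of $L$ independent outputs of the routine on $(T,\delta_X)$.
- At a join node, store the average of $L$ independent outputs on the children's stored tables.

By Lemma 6 and induction, the table stored at a node whose subtree has $j$ nodes is a $(1+\beta/L)^j$-estimate of the exact table. The root value $\hat Z$ therefore has mean $Z(G)$, and

$$\operatorname{Var}\hat Z\le(e^{\varepsilon^2/16}-1)Z(G)^2\le\varepsilon^2Z(G)^2/8.$$

By Chebyshev's inequality, the error exceeds $\varepsilon Z(G)$ with probability at most $1/8$.

By Condition 2, every stored table has expected size at most $Lc^t\Gamma$. A forget map at most doubles the size. By Condition 3, the expected total cost is at most $ML^2c^t\Gamma$. We stop the algorithm after eight times this bound, which adds at most $1/8$ to the failure probability. $\square$

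By Lemma 9, $\mathrm{Thin}(T,X)$ meets the conditions when $Q=\delta_X$. This gives the counting algorithm for path decompositions.

## 4 Bounded treewidth

### 4.1 Sampling the meet of two tables

Identify the bag $X$ with $\{1,\dots,s\}$, and put $X_j=\{1,\dots,j\}$ and $Y_j=X\setminus X_j$. Define

$$\theta=c-1=\frac{1-\kappa}{1+\kappa},\qquad P(S\mid W)=[S\subseteq W]\,(1-\kappa)^{|S|}\kappa^{|W|-|S|}.$$

Thus $P(\cdot\mid W)$ is the law of a subset of $W$ that retains each element independently with probability $1-\kappa$.

We split the contribution of each pair $(U,V)$ to the meet among the subsets $S$ of $U\cap V$, in proportions $P(S\mid U\cap V)$. The condition $S\subseteq U\cap V$ can be imposed on $U$ and $V$ separately, so we can process the two tables separately.

**Definition 11.** Consider the binary tree with nodes $(j,S)$, where $0\le j\le s$ and $S\subseteq X_j$. For $j<s$, the children of $(j,S)$ are $(j+1,S)$ and $(j+1,S\cup\{j+1\})$. The routine $\mathrm{Meet}(T,Q)$ has four steps.

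1. Grow a random subtree $\mathcal T$ from the root $(0,\emptyset)$. At each retained node, always retain the first child, and retain the second independently with probability $\theta$.
2. Set $T_{0,\emptyset}=\mathrm{Thin}(T,X)$. At every other retained node $(j,S)$, restrict the parent's table to the sets $U\supseteq S$. Apply $\mathrm{Thin}(\cdot,Y_j)$ to this restriction, and call the result $T_{j,S}$.
3. Independently, construct tables $Q_{j,S}$ from $Q$ in the same way, on the same subtree.
4. Return the table
$$R(W)=\sum_{S:\,(s,S)\in\mathcal T}\theta^{-|S|}\,P(S\mid W)\,(T_{s,S}\wedge Q_{s,S})(W).$$

For the analysis, we regard the tables as defined at all nodes of the binary tree, independently of $\mathcal T$. A node $(j,S)$ is retained with probability $\theta^{|S|}$.

### 4.2 Verification of the conditions

The first lemma accounts for the choice of $\theta$.

**Lemma 12.** *Let $W,\tilde W\subseteq X$ and $Y_\ell\subseteq D\subseteq X$. Then*

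$$\sum_{A\subseteq X_\ell\cap D}\theta^{-|A|}P(A\mid W\cap X_\ell)\,P(A\mid\tilde W\cap X_\ell)\le\kappa^{|W\setminus D|+|\tilde W\setminus D|}.$$

*Proof.* We have $1+(1-\kappa)^2/(\theta\kappa^2)=\kappa^{-2}$. By the binomial theorem, the sum equals $\kappa$ raised to the power

$$|W\cap X_\ell|+|\tilde W\cap X_\ell|-2|W\cap\tilde W\cap D\cap X_\ell|.$$

Since $X\setminus D\subseteq X_\ell$, this exponent is at least $|W\setminus D|+|\tilde W\setminus D|$. $\square$

The next lemma shows that the errors from repeated thinning accumulate additively.

**Lemma 13.** *For every node $(\ell,A)$ and all $U,\tilde U\subseteq X$,*

$$\mathbb E[T_{\ell,A}(U)T_{\ell,A}(\tilde U)]\le T(U)T(\tilde U)+[U=\tilde U]\sum_{i=0}^{\ell}\sum_{U'}T(U)T(U')\,[A\subseteq U'\cup Y_i]\,\kappa^{2|(U\setminus U')\cap Y_i|}.$$

*The same bound holds for $Q$.*

*Proof.* Let $T_i$ be the table at the ancestor $(i,A\cap X_i)$, and put $T_{-1}=T$. Then $T_i=\mathrm{Thin}(T_i^-,Y_i)$, where $T_i^-$ is the restriction of $T_{i-1}$ to the supersets of $A\cap X_i$.

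For $U\ne U'$, restriction and thinning do not increase the expected product of the two entries, by (3). This proves the off-diagonal case. It also gives

$$\mathbb E[T_i^-(U)T_i^-(U')]\le[A\cap X_i\subseteq U']\,T(U)T(U').$$

Apply (4), treating the term $U'=U$ separately:

$$\mathbb E[T_i(U)^2]\le\mathbb E[T_{i-1}(U)^2]+\sum_{U'\ne U}T(U)T(U')\,[A\cap X_i\subseteq U']\,\kappa^{2|(U\setminus U')\cap Y_i|}.$$

Sum over $i$, and note that $A\cap X_i\subseteq U'$ is equivalent to $A\subseteq U'\cup Y_i$. $\square$

We call the first term in Lemma 13 the *product term*, and the others the *diagonal terms* of index $i$.

**Lemma 14.** *The routine $\mathrm{Meet}$ satisfies the three conditions of Section 3.4.*

*Proof.* **Size and cost.** The expected number of retained nodes at depth $j$ is $(1+\theta)^j=c^j$. Since $Y_s=\emptyset$, each leaf table has at most one entry. Hence $\mathbb E|R|\le c^s$.

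The root costs $(|T|+|Q|+1)\Gamma$ operations. A node at depth $j\ge1$ reads two tables of size at most $c^{s-j+1}\Gamma$. Each depth $j\ge1$ therefore costs $c^s\Gamma$ in expectation. This proves Conditions 2 and 3.

**Mean.** By Lemma 9, $\mathbb ET_{s,S}(U)=[S\subseteq U]\,T(U)$, and likewise for $Q$. By independence,

$$\mathbb ER(W)=\sum_SP(S\mid W)\,(T\wedge Q)(W)=(T\wedge Q)(W).$$

**Second moment.** Fix a smooth $B$, and put $z=\langle T\wedge Q,B\rangle$. Expand $\langle R,B\rangle^2$ over ordered pairs of leaves $(s,S),(s,\tilde S)$, possibly equal. Let $(\ell,A)$ be their lowest common ancestor.

Both leaves are retained with probability $\theta^{|S|+|\tilde S|-|A|}$. Below their common ancestor the thinnings are independent and unbiased, so

$$\mathbb E[T_{s,S}(U)T_{s,\tilde S}(\tilde U)]=[S\subseteq U][\tilde S\subseteq\tilde U]\;\mathbb E[T_{\ell,A}(U)T_{\ell,A}(\tilde U)].$$

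The same identity holds for $Q$. All terms are nonnegative. We may therefore drop these indicators and, for each $(\ell,A)$, sum over all pairs of leaves below it. Since

$$\sum_{S:\,S\cap X_\ell=A}P(S\mid W)=P(A\mid W\cap X_\ell),$$

we obtain

$$\begin{aligned}\mathbb E\langle R,B\rangle^2\le\sum_{\ell=0}^s\ \sum_{U,\tilde U,V,\tilde V}\ \sum_{A\subseteq X_\ell}&\theta^{-|A|}P(A\mid W\cap X_\ell)\,P(A\mid\tilde W\cap X_\ell)\,B(W)B(\tilde W)\\&\times\mathbb E[T_{\ell,A}(U)T_{\ell,A}(\tilde U)]\ \mathbb E[Q_{\ell,A}(V)Q_{\ell,A}(\tilde V)],\end{aligned}\tag{5}$$

where $W=U\cap V$ and $\tilde W=\tilde U\cap\tilde V$.

Fix $\ell$ and substitute Lemma 13 for both expectations. There are $(\ell+2)^2$ ways to choose one term from each bound. We show that each choice contributes at most $z^2$.

*Two product terms.* By Lemma 12 with $D=X$, the sum over $A$ is at most $1$. The remaining sum is $z^2$.

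*The diagonal term of index $i$ for $T$, and the product term for $Q$.* Here $W=U\cap V$ and $\tilde W=U\cap\tilde V$. Apply Lemma 12 with $D=U'\cup Y_i$. The coefficient of $T(U)T(U')Q(V)Q(\tilde V)$ is at most

$$\kappa^{|(W\setminus U')\cap X_i|+|(\tilde W\setminus U')\cap X_i|+2|(U\setminus U')\cap Y_i|}\,B(W)B(\tilde W).$$

Since $W,\tilde W\subseteq U$, the power of $\kappa$ is at most

$$\kappa^{|W\setminus U'|+|\tilde W\setminus U'|}\le\tfrac12\bigl(\kappa^{2|W\setminus U'|}+\kappa^{2|\tilde W\setminus U'|}\bigr).$$

By (1), the coefficient is therefore at most

$$\tfrac12\bigl(B(U'\cap V)B(U\cap\tilde V)+B(U\cap V)B(U'\cap\tilde V)\bigr).$$

Summing over $U,U',V,\tilde V$ gives $z^2$. The case with $T$ and $Q$ exchanged is symmetric.

*Diagonal terms of index $i$ for $T$ and index $j$ for $Q$.* Here $W=\tilde W=U\cap V$. Apply Lemma 12 with $D=(U'\cup Y_i)\cap(V'\cup Y_j)$. The coefficient of $T(U)T(U')Q(V)Q(V')$ is at most

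$$\kappa^{2|W\setminus D|+2|(U\setminus U')\cap Y_i|+2|(V\setminus V')\cap Y_j|}\,B(W)^2.$$

An element of $W\setminus U'$ belongs to $W\setminus D$ if it lies in $X_i$, and to $(U\setminus U')\cap Y_i$ otherwise. The analogous statement holds for $W\setminus V'$. So the exponent is at least $2|W\setminus(U'\cap V')|$. By (1), the coefficient is at most $B(U\cap V)B(U'\cap V')$, and summing again gives $z^2$.

Thus (5) is at most $(s+1)(s+2)^2z^2\le(t+3)^3z^2$. This proves Condition 1. $\square$

Lemmas 10 and 14 give the counting algorithm. Appendices B.1 and B.2 complete the proof of Theorem 1.

## 5 A matching lower bound

Fix $q$, and consider a $q$-CNF formula with $n_0$ variables and $m=O(n_0^q)$ distinct nonempty clauses. We may assume that every variable occurs and that $n_0$ is large. Constants in this section may depend on $q$, $\lambda$ and $\gamma$.

### 5.1 Encoding groups of variables

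Let $k=\lceil(\log_2n_0)^2\rceil$. Divide the variables into $r=\lceil n_0/k\rceil$ groups of size $k$, padding the last group if necessary. Put

$$\eta=\frac1{3(q+1)m},\qquad b=\left\lceil\frac{k+\log_2(1/\eta)}{\log_2c}\right\rceil.$$

Then $rb=(1+o(1))\,n_0/\log_2c$. We identify a binary word with its support.

**Lemma 15.** *In time $2^{o(n_0)}$ one can find a linear map $E:\mathbb F_2^k\to\mathbb F_2^b$ with $\sum_{x\ne0}\kappa^{|Ex|}\le\eta$.*

*Proof.* For a uniformly random linear map $E$ and $x\ne0$, the word $Ex$ is uniform. So $\mathbb E\,\kappa^{|Ex|}=((1+\kappa)/2)^b=c^{-b}$, and the expected sum is at most $2^kc^{-b}\le\eta$. Test all $2^{kb}=2^{O(\log^4n_0)}$ maps, using exact arithmetic in $\mathbb Q(\kappa)$. $\square$

### 5.2 The graph

We use $\rho=n_0^a$ *rounds*, where $a$ is a fixed integer greater than $(q+1)/\gamma$. Each round has one *step* for each clause, in a fixed order. Number the steps $\tau=1,\dots,\rho m$. Let $\mathcal G_\tau$ be the set of at most $q$ groups that meet the clause of step $\tau$.

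**Cores.** For step $\tau$, take a Boolean circuit of size $O(kb)$ and fan-in at most two, with inputs $(x_g)_{g\in\mathcal G_\tau}$, that computes the clause and all the words $Ex_g$. Pass each bit $(Ex_g)_i$ through an identity gate of its own.

The *core* $H_\tau$ has one clique for each gate, including the input gates. The vertices of this clique are the assignments to the gate's input and output wires that agree with its function. At the gate that outputs the clause, keep only the assignments with output $1$. Join vertices of different cliques when they disagree on a wire. Let $z^0_{\tau,g,i}$ and $z^1_{\tau,g,i}$ be the two vertices of the identity gate for $(Ex_g)_i$, indexed by their value.

Let $\alpha_\tau$ be the number of cliques, and call an independent set of $H_\tau$ *good* if it has size $\alpha_\tau$. All other independent sets are smaller, and we call them *bad*. Good sets correspond bijectively to inputs that satisfy the clause. Every core has at most $h=O(kb)$ vertices.

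Replace every core vertex by $u$ pairwise nonadjacent twins. The nonempty subsets of one twin class have total weight $\Lambda=(1+\lambda)^u-1$. Choose $u=O(kb)$ large enough that

$$\zeta:=\frac{2^h(1+\lambda)^{qb}}{\Lambda}\le2^{-qk}\eta.\tag{6}$$

From now on, adjacency to a core vertex means adjacency to all its twins.

**Registers.** Whenever $\tau<\tau'$ are consecutive among the steps involving a group $g$, add a *register* of $b$ new vertices. Its $i$th vertex is adjacent to $z^0_{\tau,g,i}$ and $z^0_{\tau',g,i}$.

**Balancing vertices.** For each $\tau$, each $g\in\mathcal G_\tau$ and each $i$, add a new vertex adjacent to $z^1_{\tau,g,i}$.

There are no other edges. Call the resulting graph $G$. It has $n\le\rho\,n_0^{q+1}$ vertices.

**Lemma 16.** *The graph $G$ has an explicit path decomposition of width at most $(1+o(1))\,n_0/\log_2c$.*

*Proof.* Let bag $\tau$ contain the twins and balancing vertices of step $\tau$, and every register between steps $\tau_1\le\tau\le\tau_2$. Every edge lies in a bag, and the bags containing any one vertex form an interval. A bag contains at most $r+q$ registers, so its size is at most $(r+q)b+hu+qb=rb+O(\log^8n_0)$. $\square$

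### 5.3 Analysis of the partition function

An independent set of $G$ determines a *pattern* $J=(J_\tau)_\tau$, where $J_\tau$ is the set of vertices of $H_\tau$ that have an occupied twin. Call a step good or bad according to $J_\tau$. A good step encodes a value for each of its groups.

Call a round *clean* if all its steps are good and any two of them encode the same value for every group they share. A clean round exhibits a satisfying assignment of the formula. Put

$$Z_0=\prod_\tau\Lambda^{\alpha_\tau}(1+\lambda)^{b|\mathcal G_\tau|}.$$

**Lemma 17.** *The following hold.*

1. *If the formula is satisfiable, then $Z(G)\ge(1+\lambda)^{-rb}Z_0$.*
2. *For every formula, the independent sets with no clean round have total weight at most $2^{rk-\rho}Z_0$.*

*Proof.* Fix a pattern $J$, and let $U_{\tau,g}=\{i:z^0_{\tau,g,i}\notin J_\tau\}$. Let $f_{\tau,g}\le b$ be the number of balancing vertices for $(\tau,g)$ with no occupied neighbor. At a good step encoding $x_g$, we have $U_{\tau,g}=Ex_g$ and $f_{\tau,g}=b-|U_{\tau,g}|$.

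The register and balancing vertices are pairwise nonadjacent, so each one with no occupied neighbor contributes a factor $1+\lambda$. A register whose two ends have sets $U,U'$ therefore contributes

$$(1+\lambda)^{|U\cap U'|}=\kappa^{|U\triangle U'|}(1+\lambda)^{(|U|+|U'|)/2}.$$

Let $d_{\tau,g}$ be the number of registers of $g$ attached to step $\tau$. It is $1$ at the first and last steps involving $g$, and $2$ at the others. The total weight of the pattern is $Z_0\,w(J)$, where

$$w(J)=\prod_\tau w_\tau\prod_{\text{registers}}\kappa^{|U\triangle U'|},\qquad w_\tau=\Lambda^{|J_\tau|-\alpha_\tau}\prod_{g\in\mathcal G_\tau}(1+\lambda)^{f_{\tau,g}-b+d_{\tau,g}|U_{\tau,g}|/2}.\tag{7}$$

At a good step $w_\tau\le1$. At a bad step $w_\tau\le(1+\lambda)^{qb}/\Lambda=2^{-h}\zeta$.

For claim 1, encode the same satisfying assignment at every step. All the factors $\kappa^{|U\triangle U'|}$ equal $1$. Each group $g$ contributes $(1+\lambda)^{-|Ex_g|/2}$ at its first and last steps, and $1$ elsewhere. So $w(J)\ge(1+\lambda)^{-rb}$.

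For claim 2, define nonnegative matrices indexed by assignments $y,y'\in(\mathbb F_2^k)^r$:

$$\mathbf D_\tau(y,y')=[y=y'\text{ and }y\text{ satisfies the clause of step }\tau],$$

$$\mathbf F_\tau(y,y')=[y,y'\text{ agree outside }\mathcal G_\tau]\Bigl(\zeta+[y\ne y']\prod_{g\in\mathcal G_\tau}\kappa^{|E(y_g+y'_g)|}\Bigr).$$

These matrices are periodic in $\tau$ with period $m$.

Associate with $J$ a sequence $y^0,\dots,y^{\rho m}$ in which step $\tau$ changes only groups in $\mathcal G_\tau$. A good step gives these groups the values it encodes. A bad step gives each of them the value encoded at the next step involving that group, if that step exists and is good, and $0$ otherwise. Use the latter rule to define $y^0$ as well.

Charge each register to its later endpoint. Consider a good step $\tau$ and a group $g\in\mathcal G_\tau$. If the preceding step involving $g$ is good, the register factor equals $\kappa^{|E(y_g^{\tau-1}+y_g^\tau)|}$. If that step is bad or does not exist, this expression equals $1$, and so bounds the register factor if there is one. The factors of (7) charged to a good step are therefore bounded by $\mathbf D_\tau(y^{\tau-1},y^\tau)$ if $y^{\tau-1}=y^\tau$, and by the second summand of $\mathbf F_\tau(y^{\tau-1},y^\tau)$ otherwise. The factors charged to a bad step are bounded by $2^{-h}\zeta$.

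The pattern is determined by its sequence, its set of bad steps, and the sets $J_\tau$ at those steps. There are at most $2^h$ choices for each such $J_\tau$, and summing over them gives at most the summand $\zeta$ of $\mathbf F_\tau$. A round that uses $\mathbf D_\tau$ at every step is clean. Hence

$$\sum_{J\text{ with no clean round}}w(J)\le\mathbf 1^{\mathsf T}\mathbf A^\rho\mathbf 1,\qquad\mathbf A=\prod_{\tau=1}^m(\mathbf D_\tau+\mathbf F_\tau)-\prod_{\tau=1}^m\mathbf D_\tau.$$

The row sums of $\mathbf D_\tau$ are at most $1$. By Lemma 15 and (6), those of $\mathbf F_\tau$ are at most

$$\eta+(1+\eta)^q-1\le(1+\eta)^{q+1}-1.$$

Expanding the product shows that the row sums of $\mathbf A$ are at most

$$(1+\eta)^{(q+1)m}-1\le e^{1/3}-1<\tfrac12.$$

There are $2^{rk}$ rows, so $\mathbf 1^{\mathsf T}\mathbf A^\rho\mathbf 1\le2^{rk-\rho}$. $\square$

*Proof of Theorem 2.* Let $Z_1=(1+\lambda)^{-rb}Z_0$, which can be computed in polynomial time. Since $rk$ and $rb$ are $O(n_0)$ and $\rho\ge n_0^2$, the bound in Lemma 17(2) is at most $2^{-\rho/2}Z_1$.

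If the formula is satisfiable, then $Z(G)\ge Z_1$. If it is not, no round can be clean, so $Z(G)\le2^{-\rho/2}Z_1$. By the choice of $a$,

$$n^{1-\gamma}\le n_0^{(a+q+1)(1-\gamma)}=o(\rho).$$

An approximation within a factor of $2^{n^{1-\gamma}}$ therefore decides satisfiability.

Next consider a sampler with total variation error at most $1/2$. If the formula is satisfiable, its output has a clean round with probability at least $1/2-2^{-\rho/2}$. If not, its output never has one. A constant number of samples therefore decides satisfiability.

By Lemma 16, either algorithm would solve $q$-SAT in time $2^{(\sigma+o(1))n_0}$, where $\sigma=\log c'/\log c<1$ does not depend on $q$. This contradicts randomized SETH. $\square$

## A Discussion of method and open questions

### A.1 The constant

Consider the binary channel that maps a blocked vertex to an unoccupied one, and occupies an unblocked vertex with probability $\lambda/(1+\lambda)$. Its Bhattacharyya parameter is $\kappa$, and its cutoff rate [15] is $1-\log_2(1+\kappa)=\log_2c$. Lemma 15 is the classical random-coding calculation at that rate. Lemma 7 is a covering statement at the same rate. The two bounds meet because the kernel $\kappa^{|U\triangle U'|}$ controls both the variance of replacing one state by another and the weight of an error in a register.

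### A.2 Further discussion of prior work

Other dynamic programs shrink their tables by keeping representative sets [4] or random samples [1]. Smoothness is related to the multiplicative condition that Bordewich and Kang [5] used to prove rapid mixing in bounded-treewidth graphs.

For arbitrary graphs, Goldberg, Lapinskas, and Richerby [16] approximately counted independent sets in time $O(2^{0.2680n})\,\varepsilon^{-O(1)}$. Clinch, Gaspers, Mackenzie, and Wang [10] have since improved that exponent. These algorithms branch on high-degree vertices, which the algorithm of Corollary 3 does not need to do.

### A.3 Open questions

We do not know the optimal bases for partial colorings or dominating sets, both of which are studied in [13]. For dominating sets, a forgotten vertex can require that at least one of several bag vertices be chosen. Our states do not record such requirements.

The graphs in Section 5 have unbounded degree, and the optimal base may be smaller at each fixed degree. It is also open whether the base $c(\lambda)$ can be attained deterministically, or by a sampler that is not given a decomposition.

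## B Deferred proof details

### B.1 Bit complexity

Sections 3 and 4 use only that $0<\kappa<1$, that $\kappa^{-2}\ge1+\lambda$, and that $c=2/(1+\kappa)$. We may therefore replace $\kappa$ by a rational number in $[\kappa(1-1/t),\kappa]$ with $O(\log t)$ bits. This multiplies $c$ by at most $1+1/t$, and so multiplies $c^t$ by at most $e$.

All weights are then rational. Each weight stored at a node is a sum of at most $L\,2^{O(t^2)}$ products. Each product consists of one weight from each child and $O(t^2)$ factors from

$$\{\kappa,\ \kappa^{-1},\ 1-\kappa,\ \theta^{-1},\ \lambda,\ L^{-1}\}.$$

Write each table over a common denominator. Its bit length then exceeds the sum of its children's bit lengths by at most a polynomial in $t$ and $\log L$. Hence all numbers have polynomial length. Each random choice has rational probabilities and can be made exactly, by rejection sampling, with polynomial expected overhead. We apply the time cutoff in Lemma 10 to bit operations.

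### B.2 Sampling

We use self-reduction [19]. Maintain the set $A$ of available vertices, initially all of $V(G)$, and choose any $v\in A$. With probability $Z(G[A\setminus\{v\}])/Z(G[A])$, leave $v$ unoccupied and delete it from $A$. Otherwise, occupy $v$ and delete $N[v]$. Repeating until $A$ is empty produces an exact sample.

Induced subgraphs inherit decompositions of width at most $t$. By taking medians, estimate both partition functions with relative error $\varepsilon/(6n)$ and failure probability $\varepsilon/(4n)$. Truncate their ratio to $[0,1]$, using any value if it is undefined. The probability of each decision is then wrong by at most

$$3\cdot\frac{\varepsilon}{6n}+2\cdot\frac{\varepsilon}{4n}=\frac\varepsilon n.$$

Coupling with the exact procedure bounds the total variation distance by $\varepsilon$. This completes the proof of Theorem 1.

### B.3 Exact counting requires base 2

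Write $Z_G(x)=\sum_Ix^{|I|}$, with the sum over independent sets. Attaching $j$ leaves to every vertex of $G$ gives a graph with partition function

$$(1+\lambda)^{jn}Z_G\bigl(\lambda/(1+\lambda)^j\bigr),$$

and a tree decomposition of width $t$ extends to this graph. Exact values for $j=0,\dots,n$ determine $Z_G$ by interpolation, and its degree is the independence number. Under SETH, the independence number cannot be computed from a width-$t$ decomposition in time $(2-\delta)^tn^{O(1)}$ for any $\delta>0$ [21]. The same therefore holds for $Z(G)$.

### B.4 The corollaries

*Proof of Corollary 3.* Let $\lambda=1$. Introduce all $n$ vertices and then forget them one at a time. Perform the first $j$ forget operations exactly, which produces at most $2^j$ entries. Continue as in Lemma 10, on bags of size at most $n-j$. The total time is $(2^j+c^{n-j})\,2^{o(n)}\varepsilon^{-O(1)}$. Take $j=\lceil\omega n\rceil$, where

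$$\omega=\frac{\log_2c}{1+\log_2c}<0.18597.\qquad\square$$

*Proof of Corollary 4.* Partial $q$-colorings of $G$ correspond bijectively to independent sets of the Cartesian product $G\,\square\,K_q$. Replacing each bag $X$ by $X\times V(K_q)$ gives a decomposition of this product of width at most $q(t+1)-1$. Apply Theorem 1 with $\lambda=1$. $\square$

## References

1. M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM*, 2021.
2. A. Becker, L. Ducas, N. Gama, and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.
3. A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: fast subset convolution. *STOC*, 2007.
4. H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.*, 2015.
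5. M. Bordewich and R. J. Kang. Rapid mixing of subset Glauber dynamics on graphs of bounded tree-width. *ICALP*, 2011.
6. M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.
7. P. C. Chen. Heuristic sampling: a method for predicting the performance of tree searching programs. *SIAM J. Comput.*, 1992.
8. Z. Chen. Combinatorial approach for factorization of variance and entropy in spin systems. *SODA*, 2024.
9. T. Christiani and R. Pagh. Set similarity search beyond MinHash. *STOC*, 2017.
10. K. Clinch, S. Gaspers, S. Mackenzie, and Q. Wang. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393, 2026.
11. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
12. M. Dyer, C. Greenhill, and H. Müller. Counting independent sets in graphs with bounded bipartite pathwidth. *Random Struct. Algorithms*, 2021.
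13. D. Eppstein and D. Frishberg. Rapid mixing for the hardcore Glauber dynamics and other Markov chains in bounded-treewidth graphs. *ISAAC*, 2023. arXiv:2111.03898.
14. J. Focke, D. Marx, F. Mc Inerney, D. Neuen, G. S. Sankar, P. Schepper, and P. Wellnitz. Tight complexity bounds for counting generalized dominating sets in bounded-treewidth graphs. *SODA*, 2023.
15. R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
16. L. A. Goldberg, J. Lapinskas, and D. Richerby. Faster exponential-time algorithms for approximately counting independent sets. arXiv:2005.05070, 2020.
17. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.
18. P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.
19. M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.*, 1986.
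20. I. Koutis, M. Włodarczyk, and M. Zehavi. Sidestepping barriers for dominating set in parameterized complexity. arXiv:2309.15645, 2023.
21. D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Trans. Algorithms*, 2018. arXiv:1007.5450.
22. M. Marin. Subexponential and parameterized mixing times of Glauber dynamics on independent sets. arXiv:2504.18427, 2025.
23. A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
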